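# High-dimensional Parameter Transfer With Unknown Links

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for high-dimensional parameter transfer let the response model vary across tasks, but require every model to be known. This paper finds the minimax rate when none is known. The target and each of $K$ sources have their own unknown increasing link, noise law and covariate distribution, and the link may be correlated with the covariates. For Lipschitz links, the minimax squared error has order

$$\frac{s\log p}{N}+\Big(\frac{s\log p}{Nn_S}\Big)^{2/3}+\Big(h^2\wedge h\sqrt{\frac{\log p}{n_T}}\wedge\frac{s\log p}{n_T}\Big).$$

Here $s$ is the sparsity, $h$ bounds the parameter contrasts, $n_T\le n_S$ are the target and per-source sample sizes, and $N=n_T+Kn_S$. The middle term is the whole price of not knowing the links. We also obtain the exact order for links with any fixed number $\alpha$ of bounded derivatives. The pooled rate survives exactly when $K\lesssim n_S^{2\alpha-1}s\log p$, and beyond that point the exponent is $2/3$ for every $\alpha$. A polynomial-time estimator attains these rates without knowing $h$ and without estimating any link.

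**Keywords:** transfer learning, conditional shift, single-index model, incidental parameters, minimax rate.

## 1. Introduction

Parameter transfer improves a high-dimensional regression on a small target sample by using source samples whose coefficients are close to the target's. Everything else about the sources may differ. He et al. (2026) distinguish covariate shift from conditional shift, which in a generalized linear model means a change of link, base measure or dispersion. Their estimator, TransMission, tolerates both by giving each task its own loss.

That loss has to be supplied by the analyst. A hospital that scores severity on its own scale, or whose diagnoses have unknown error rates, does not come with one. Fitting a wrong loss changes the population minimizer, so the closeness of the coefficients can be lost.

We therefore ask what a source is worth when we know only that its mean response increases with an index close to the target's. Every new source now brings a new unknown function. It is not clear that many small sources add up to one large sample.

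### 1.1 Contribution of this paper

We show that, for estimation to accuracy $\epsilon$, a source with an unknown Lipschitz link is worth

$$n_S\min(1,n_S\epsilon)$$

observations, up to constants. Theorems 5 and 7 turn this formula, and its version for smoother links, into matching upper and lower bounds. There are three consequences.

First, unknown links cost nothing in the regime $n_S>n_T\gg Ks\log p$ of He et al. (2026), and far beyond it. Our bound has no covariate-shift factor $C_\Sigma$, our tuning does not involve $h$, and our rate never exceeds the target-only rate.

Second, transfer has a phase transition in the number of sources. For sources of bounded size and $h=0$, the squared error decays like $K^{-2/3}$, up to logarithms, however many derivatives the links have.

Third, the estimator is computable. Even for a single sample, we do not know of an earlier polynomial-time method that attains $s\log p/n$ with an unknown monotone link and an unknown, non-elliptical design.

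Our setting is narrower than general M-estimation in two respects. We treat index models, and we fix the otherwise unidentified scale by the coefficient of one continuous covariate. In addition, the sharp lower bound lets a link depend on the covariates of its task. For links fixed in advance, Theorem 8 proves the exponent $2/3$ in the Lipschitz case, but not the sharp dependence on $s\log p$.

### 1.2 Related Work

Li et al. (2022), Tian and Feng (2023), Li et al. (2024) and He et al. (2024, 2026) study sparse transfer with known links. The term involving $h$ originates with Li et al. (2022). We use the decomposition into shared and task-specific coefficients, followed by a target correction, from He et al. (2024). Chakraborty and Maity (2026) study adaptation to a separate bias level for each source, whereas we adapt to one common bound. Compton and Schramm (2026) study unknown heterogeneous noise with a linear mean.

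For one sample with an unknown link, Plan and Vershynin (2016) obtain the sparse parametric rate under Gaussian design. Rank estimators (Han, 1987; Fan et al., 2020) allow general designs but optimize a nonconvex objective. Isotonic iterations are computable (Kakade et al., 2011), and the sparse version of Dai et al. (2022) has $\ell_2$ error of order $n^{-1/3}$ up to logarithms, under design conditions different from ours.

Many small tasks with their own nuisance parameters form a panel with fixed effects. Manski (1987) and Abrevaya (2000) give estimators of maximum score type for such panels, and Chamberlain (2010) shows that root-$n$ estimation can be impossible. Mukherjee et al. (2021) obtain cube-root rates for high-dimensional binary choice. These works do not determine how the risk depends jointly on the number of tasks, their size and the smoothness of their links.

Our method combines several known ideas. Differencing nearby observations removes a nuisance function (Yatchew, 1997; Honoré and Powell, 2005). Hristache et al. (2001) and Zhang et al. (2020) localize ever more finely along an estimated index. We also use shrinking $\ell_1$ balls (Agarwal et al., 2012), a deterministic form of Maurey's sparsification, and the selection rule of Lepski (1991).

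### 1.3 Organization and Notation

Section 2 defines the model. Section 3 gives the estimator and its optimality, and Section 4 treats links fixed in advance. Section 5 concludes. All proofs are in the appendix.

We write $\|\cdot\|_q$ for the $\ell_q$ norm, $[K]=\{1,\dots,K\}$ and $\lambda_T=\sqrt{\log p/n_T}$. Constants $c,C$, and those hidden by $\lesssim$ and $\asymp$, depend only on the quantities $\kappa,L,\sigma,\alpha$ of Section 3.2. For arrays $w=(w_1,\dots,w_J)$ of vectors in $\mathbb R^p$, we put $\langle w,v\rangle=J^{-1}\sum_kw_k^\top v_k$ and $\|w\|^2=\langle w,w\rangle$.

## 2. Preliminaries

Task $0$ is the target and has $n_T$ observations. Each source $k\in[K]$ has $n_S$ observations. We assume $1\le n_T\le n_S$, $p\ge3$ and $1\le s\le p$. The tasks are independent. Within task $k$, the covariates $(z_i,x_i)\in\mathbb R\times\mathbb R^p$ are i.i.d. from an unknown law that depends on $k$, and

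$$y_i=g_k\big(z_i+x_i^\top\beta_*^{(k)}\big)+\varepsilon_i. \tag{1}$$

An unknown link absorbs the scale of the index. As is usual for rank estimators, we normalize the coefficient of $z$ to one, and we measure contrasts after this normalization:

$$\Theta(s,h)=\Big\{\|\beta_*^{(0)}\|_0\le s,\ \ \max_{k\in[K]}\|\beta_*^{(k)}-\beta_*^{(0)}\|_1\le h,\ \ \max_{0\le k\le K}\|\beta_*^{(k)}\|_2\le1\Big\}.$$

Any other constant radius reduces to this one by rescaling $x$. The goal is to estimate $\beta_*^{(0)}$.

The link $g_k$ may be deterministic. It may also be random and depend arbitrarily on the covariates of task $k$. This is the fixed-effects convention, and it allows the two kinds of shift to have a common cause.

**Example 1 (Generalized linear model).** Take $g_k(t)=\Psi_k'(a_k+b_kt)$ with $b_k>0$. The cumulant function $\Psi_k$, the intercept $a_k$, the scale $b_k$ and the dispersion are all unknown.

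**Example 2 (Misclassified outcomes).** Suppose a logistic outcome is recorded with unknown false positive and false negative rates $a_k,b_k$, where $a_k+b_k<1$. Then $g_k(t)=a_k+(1-a_k-b_k)/(1+e^{-t})$.

## 3. Parameter Transfer Without Estimating the Links

### 3.1 Transfer with Matched Gradients and Fused Constraints

Let $F_m$ be the distribution function of a product of $m$ independent uniform variables on $[0,1]$. Thus $F_m(y)=1$ for $y\ge1$, and

$$F_m(y)=y\sum_{j<m}\frac{\log^j(1/y)}{j!},\qquad 0<y\le1.$$

Since $F_m$ is concave and nondecreasing,

$$(a\wedge1)F_m(y)\le F_m(ay)\le(a\vee1)F_m(y). \tag{2}$$

For links of smoothness $\alpha$, define $\psi>0$ and the rate $R(h)$ by

$$N\psi^2F_\alpha(n_S^\alpha\psi)=s\log p,\qquad R(h)=\psi^2+\min\{h^2,\ h\lambda_T,\ s\lambda_T^2\}. \tag{3}$$

**Matched gradient.** Fix a task $k$ with $n$ observations, a candidate $w\in\mathbb R^p$, an order $m$ and a resolution $\tau$. Compute the indices $t_i=z_i+x_i^\top w$, and cut $[0,1]$ into $B=C_0n$ equal bins. From each bin that contains more than $m$ indices, take the first $m+1$ observations in sample order as a group.

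Within a group, put $\pi_i=\prod_{l\ne i}(t_i-t_l)$. Keep the group if $0<\min_i|\pi_i|\le\tau$, and let $\omega$ be the vector $(1/\pi_i)_i$ scaled to unit length. Define

$$G_k(w)=\frac1\nu\sum_{\text{kept groups}}\Big(\sum_i\omega_iy_i\Big)\Big(\sum_i\omega_ix_i\Big),\qquad \nu=nF_m(n^m\tau). \tag{4}$$

For $m=1$, the summand is $(y_1-y_2)(x_1-x_2)/2$ for a pair whose indices are within $\tau$.

**Fused constraint.** For $J$ tasks of equal size, let $\mathcal C(b,\epsilon,H)$ be the convex set of arrays $w_k=b+a+d_k$ such that

$$\|a\|_2\le3\epsilon,\qquad\|a\|_1\le4\sqrt s\,\epsilon,\qquad\|d_k\|_1\le3H,\qquad\|w_k\|_2\le3/2 .$$

We round a vector constrained to an $\ell_1$ ball of radius $\rho>0$ by moving each entry toward zero to a multiple of $\rho/\lceil\rho^2/\tau^2\rceil$. Rounding $a$ and every $d_k$ turns $w$ into an array $\tilde w$.

The routine **Solve** starts anywhere in $\mathcal C=\mathcal C(b,\epsilon,H)$ and performs $\lceil C\log(1/\tau)\rceil$ steps of

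$$w\leftarrow\Pi_{\mathcal C}\big(w+\eta\,G(\tilde w)\big),\qquad G(\tilde w)=\big(G_k(\tilde w_k)\big)_k . \tag{5}$$

Here $\Pi_{\mathcal C}$ is Euclidean projection and $\eta$ is a small constant. If $\mathcal C$ is empty, Solve returns zero.

---

**Algorithm 1** Matched transfer

**Input:** all samples, $s$, and constants $c_*,c_2,C_3,C_4$ fixed in the proofs.

The levels are $H=\psi,2\psi,4\psi,\dots$, up to the first value that is at least $s\lambda_T$. For each level put $\epsilon_H=C_3R(H)^{1/2}$. If $\epsilon_H>1/4$, set $\hat\beta_H=0$. Otherwise run steps 1–3.

1. Choose a mode.
   - *Pooled*, if $H<\lambda_T$: use the sources and set $H'=0$.
   - *Fused*, if $\lambda_T\le H<s\lambda_T$: use the sources and set $H'=H$.
   - *Single*, if $H\ge s\lambda_T$: use the target and set $H'=0$.
2. Set $\bar w=0$. For $\epsilon=1,1/2,1/4,\dots$, as long as $\epsilon\ge\epsilon_H$:
   - Keep the $s$ entries of $\bar w$ of largest magnitude and round them to the nearest multiples of $\epsilon/\sqrt s$. Call the result $b$.
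   - Run Solve on $\mathcal C(b,\epsilon,H')$ with $\tau=c_2\epsilon$. Use $m=\alpha$ if the mode is pooled and $\epsilon\le c_*/8$, and $m=1$ otherwise.
   - Replace $\bar w$ by the average of the output over tasks.
3. In the fused mode, obtain $\hat\beta_H$ by running Solve on the target, with the set $\mathcal C(\bar w,0,H)$, $\tau=c_2\epsilon_H$ and $m=1$. In the other modes set $\hat\beta_H=\bar w$.

**Output:** $\hat\beta^{(0)}=\hat\beta_H$ for the smallest level $H$ such that $\|\hat\beta_H-\hat\beta_{\bar H}\|_2\le2C_4R(\bar H)^{1/2}$ for all levels $\bar H>H$.

---

The algorithm performs $O(\log^3(Np))$ steps of the form (5). Each step bins the samples and solves one second-order cone program. We treat projections as exact, since an error of $\tau$ in each changes only the constants.

### 3.2 Theoretical Properties

**Assumption 1 (Design).** There is $\kappa\ge1$ such that the following holds for every task and every $\|w\|_2\le2$. The index $z+x^\top w$ has a density between $1/\kappa$ and $\kappa$ on $[0,1]$. Given that the index equals $t\in[0,1]$, every unit vector $v$ satisfies

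$$\operatorname{Var}(x^\top v\mid t)\ge1/\kappa,\qquad \mathbb E\big[\exp\{(x^\top v)^2/\kappa\}\mid t\big]\le2 .$$

**Assumption 2 (Links and noise).** There are an integer $\alpha\ge1$ and constants $L\ge1$ and $\sigma$ with the following properties. Each $g_k$ is nondecreasing and has slope at least $1/L$ on $[-8\kappa,8\kappa]$. The functions $g_k,g_k',\dots,g_k^{(\alpha-1)}$ are $L$-Lipschitz. Given the covariates and the link, the errors are independent and satisfy $\mathbb Ee^{\lambda\varepsilon_i}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda$.

**Remark 3.** Neither assumption compares two tasks. Assumption 1 holds for Gaussian covariates with bounded means and with covariance eigenvalues bounded above and below. It also allows $x$ to be discrete, provided $z$ has a suitable conditional density. Appendix A verifies both cases.

We begin with an oracle inequality for Solve. Write $\beta_*$ for the array of true parameters of the $J$ tasks it uses.

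**Theorem 4.** *Suppose Assumptions 1 and 2 hold and $\max_k\|\beta_*^{(k)}\|_2\le1$. Let $m\in\{1,\alpha\}$, $n>m$ and $\tau\le1/8$. Fix a deterministic set $\mathcal C=\mathcal C(b,\epsilon,H)$ and a point $w^*\in\mathcal C$. If $m\ge2$, assume that $\max_k\|w_k-\beta_*^{(k)}\|_2+4\tau\le c_*$ for all $w\in\mathcal C$. Then, with probability at least $1-e^{-u}$, the output of Solve from any starting point satisfies*

$$\|\hat w-w^*\|^2\le C_2\Big(\|w^*-\beta_*\|^2+\tau^2+\frac{\mathcal H+u}{J\nu}\Big),$$

*where $\mathcal H=\big(\lceil16s\epsilon^2/\tau^2\rceil+J\lceil9H^2/\tau^2\rceil\big)\log(2p+1)$.*

This is the usual balance between resolution and entropy, with $\nu$ in place of the task size. Applying it at shrinking resolutions gives the main upper bound.

**Theorem 5.** *Suppose Assumptions 1 and 2 hold and $n_S>\alpha$. For every $h\in[0,\infty]$ and all parameters in $\Theta(s,h)$, Algorithm 1 satisfies*

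$$\|\hat\beta^{(0)}-\beta_*^{(0)}\|_2^2\lesssim R(h)$$

*with probability at least $1-1/p$.*

To make the rate explicit, put $v=n_S^\alpha\psi$. Equation (3) becomes $v^2F_\alpha(v)=n_S^{2\alpha}s\log p/N$. Treating $v\ge1$ and $v<1$ separately gives

$$\psi^2\asymp\frac{s\log p}{N}+\Big(\frac{s\log p}{Nn_S^\alpha\Lambda^{\alpha-1}}\Big)^{2/3},\qquad\Lambda=\log\Big(e+\frac{N}{n_S^{2\alpha}s\log p}\Big). \tag{6}$$

For $\alpha=1$ this yields the rate in the abstract. Since $\sqrt s\lambda_T\ge1/n_S$, equation (3) also gives $\psi^2\le s\lambda_T^2$. Hence $R(h)\le2s\log p/n_T$ for all $h$, and there is no negative transfer at the level of rates.

### 3.3 Understanding the Robustness of the Method

Consider two observations from one task whose indices at $w$ agree to within $\tau$. Then

$$y_1-y_2=\gamma\,(x_1-x_2)^\top(\beta_*^{(k)}-w)+O(\tau)+\text{noise},$$

where $\gamma$ is a secant slope of $g_k$. This slope is unknown and changes from pair to pair, but it is nonnegative. So $(y_1-y_2)(x_1-x_2)$ is positively correlated with $\beta_*^{(k)}-w$, once the error is large compared with $\tau$. The algorithm needs only this correlation, and it never compares observations from different tasks.

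Accuracy $\epsilon$ requires $\tau\lesssim\epsilon$. When $\epsilon<1/n_S$, a source holds about $n_S^2\epsilon$ such pairs. Solving $\epsilon^2=s\log p/(Kn_S^2\epsilon)$ gives the exponent $2/3$.

For smoother links, the weights $\omega$ cancel polynomials of degree below $\alpha$. A group is then usable when a product of $\alpha$ gaps is at most $\epsilon$. Up to logarithms, the probability of this event is still linear in $\epsilon$. This is why smoothness moves the threshold and leaves the exponent unchanged.

| Method | Links | Sample sizes | Squared error |
|---|---|---|---|
| TransMission | known | $n_S>n_T\gg Ks\log p$ | $\frac{s\log p}{N}+(C_\Sigma^2h^2\wedge h\lambda_T\wedge s\lambda_T^2)$ |
| Algorithm 1 | unknown | $n_S\ge n_T$, $K\lesssim n_S^{2\alpha-1}s\log p$ | $\frac{s\log p}{N}+(h^2\wedge h\lambda_T\wedge s\lambda_T^2)$ |
| Algorithm 1 | unknown | $n_S\ge n_T$, any $K$ | $\psi^2+(h^2\wedge h\lambda_T\wedge s\lambda_T^2)$ |

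*Table 1: Comparison with Corollary 9 of He et al. (2026), where $C_\Sigma$ measures the heterogeneity of the Hessians. The last two rows assume $n_S>\alpha$.*

**Remark 6.** Unknown links alone do not cause the slower rate. Suppose $h=0$, the sources share one covariate law, and their links are bounded, i.i.d. and independent of the covariates. One observation from each source then forms a single task of size $K$ with link $\mathbb Eg_k$. The single mode of Algorithm 1 gives the rate $s\log p/K$.

### 3.4 Minimax Optimality

**Theorem 7.** *Suppose $n_S>\alpha$, $s\le\sqrt p$, and $p,\kappa,L,\sigma$ exceed suitable numerical constants. Then, for every $h\ge0$,*

$$\inf_{\hat\beta}\ \sup\ \mathbb P\Big(\|\hat\beta-\beta_*^{(0)}\|_2^2\ge c\,\{R(h)\wedge1\}\Big)\ge\frac12,$$

*where the supremum is over $\Theta(s,h)$ and all models satisfying Assumptions 1 and 2.*

The zero estimator has squared error at most one, so the minimax rate is $R(h)\wedge1$. No logarithmic gap remains, and the factor $\Lambda$ in (6) is sharp. In particular, $\psi^2$ has the pooled order $s\log p/N$ if and only if $K\lesssim n_S^{2\alpha-1}s\log p$.

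The proof bends each link so that it cancels the effect of $x_i^\top\beta$ at every observation whose neighboring indices are not too close. The observations at which this fails are of the same kind as those kept by (4).

## 4. Links Fixed in Advance

The links in the proof of Theorem 7 depend on the realized covariates. The next result shows that ordinary covariate shift also produces the slower exponent.

**Theorem 8.** *Let $\alpha=1$, and let $\kappa,L,\sigma$ exceed suitable numerical constants. Restrict the supremum to models in which every task has a deterministic link and i.i.d. observations. Even when $h=0$,*

$$\inf_{\hat\beta}\ \sup\ \mathbb P\Big(\|\hat\beta-\beta_*^{(0)}\|_2^2\ge c\,(Nn_S)^{-2/3}\Big)\ge\frac14 .$$

For Lipschitz links in this submodel, the pooled rate is therefore attainable when $K\lesssim n_Ss\log p$ and unattainable when $K\gg n_S(s\log p)^3$. For fixed $s$ and $p$, the dependence of $\psi$ on $K$ and $n_S$ is sharp here too.

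## 5. Conclusion and Future Work

Sparse parameter transfer does not require a known response model for any task. Up to a sharp threshold on the number of sources, unknown links cost only a constant factor. Past the threshold, the usable information comes from observations with nearly tied indices, and the rate has exponent $2/3$.

We have not determined the dependence on $s\log p$ in the submodel of Section 4. Other open questions are adaptation to $s$ and to the regularity constants, and the removal of the designated covariate $z$.

## References

J. Abrevaya. Rank estimation of a generalized fixed-effects regression model. *Journal of Econometrics*, 95, 2000.

A. Agarwal, S. Negahban, and M. J. Wainwright. Stochastic optimization and sparse statistical recovery: Optimal algorithms for high dimensions. *NeurIPS*, 2012.

A. Chakraborty and S. Maity. The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471, 2026.

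G. Chamberlain. Binary response models for panel data: Identification and information. *Econometrica*, 78, 2010.

S. Compton and T. Schramm. Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402, 2026.

R. Dai, H. Song, R. F. Barber, and G. Raskutti. Convergence guarantee for the sparse monotone single index model. *Electronic Journal of Statistics*, 16, 2022.

Y. Fan, F. Han, W. Li, and X.-H. Zhou. On rank estimators in increasing dimensions. *Journal of Econometrics*, 214, 2020.

A. K. Han. Non-parametric analysis of a generalized regression model. *Journal of Econometrics*, 35, 1987.

Z. He, Y. Sun, J. Liu, and R. Li. TransFusion: Covariate-shift robust transfer learning for high-dimensional regression. arXiv:2404.01153, 2024.

Z. He, Y. Sun, J. Liu, and R. Li. High-dimensional parameter transfer with fused-regularizer. *Journal of Machine Learning Research*, 27, 2026.

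B. E. Honoré and J. L. Powell. Pairwise difference estimators for nonlinear models. In *Identification and Inference for Econometric Models*. Cambridge University Press, 2005.

M. Hristache, A. Juditsky, and V. Spokoiny. Direct estimation of the index coefficient in a single-index model. *Annals of Statistics*, 29, 2001.

K. Joag-Dev and F. Proschan. Negative association of random variables with applications. *Annals of Statistics*, 11, 1983.

S. M. Kakade, A. T. Kalai, V. Kanade, and O. Shamir. Efficient learning of generalized linear and single index models with isotonic regression. *NeurIPS*, 2011.

O. V. Lepski. Asymptotically minimax adaptive estimation I. *Theory of Probability and Its Applications*, 36, 1991.

S. Li, T. T. Cai, and H. Li. Transfer learning for high-dimensional linear regression: Prediction, estimation and minimax optimality. *Journal of the Royal Statistical Society B*, 84, 2022.

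S. Li, L. Zhang, T. T. Cai, and H. Li. Estimation and inference for high-dimensional generalized linear models with knowledge transfer. *Journal of the American Statistical Association*, 119, 2024.

C. F. Manski. Semiparametric analysis of random effects linear models from binary panel data. *Econometrica*, 55, 1987.

D. Mukherjee, M. Banerjee, and Y. Ritov. Optimal linear discriminators for the discrete choice model in growing dimensions. *Annals of Statistics*, 49, 2021.

Y. Plan and R. Vershynin. The generalized Lasso with non-linear observations. *IEEE Transactions on Information Theory*, 62, 2016.

G. Raskutti, M. J. Wainwright, and B. Yu. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Transactions on Information Theory*, 57, 2011.

J. Robins, E. Tchetgen Tchetgen, L. Li, and A. van der Vaart. Semiparametric minimax rates. *Electronic Journal of Statistics*, 3, 2009.

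Y. Tian and Y. Feng. Transfer learning under high-dimensional generalized linear models. *Journal of the American Statistical Association*, 118, 2023.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

A. Yatchew. An elementary estimator of the partial linear model. *Economics Letters*, 57, 1997.

C. Zhang, J. Shen, and P. Awasthi. Efficient active learning of sparse halfspaces with arbitrary bounded noise. *NeurIPS*, 2020.

## Appendix A. Additional Details on the Design Condition

**Gaussian designs.** Let $(z,x)$ be Gaussian, with mean of norm at most $M$ and covariance eigenvalues in $[1/M,M]$. For $\|w\|_2\le2$, the index has bounded mean and variance in $[1/M,5M]$. Given an index value $t\in[0,1]$, the variable $x^\top v$ is Gaussian with bounded mean and variance. Moreover,

$$\operatorname{Var}(x^\top v\mid t)\ge M^{-1}\min_a\{a^2+\|v-aw\|_2^2\}\ge1/(5M).$$

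**General designs.** Let $x$ be sub-Gaussian with covariance bounded below. Suppose the conditional density $f(z\mid x)$ is bounded above, and is bounded below on $[-A,A]$. Here $A$ is a large constant depending only on those two bounds for $x$.

The event $E=\{|x^\top w|\le A-1\}$ has probability close to one. So the index density $\mathbb Ef(t-x^\top w\mid x)$ is bounded above and below on $[0,1]$. The law of $x$ given $t$ then has a density between $c1_E$ and $C$ with respect to the marginal law of $x$.

The upper bound gives the exponential moment condition. For an independent copy $x'$ with corresponding event $E'$, the lower bound gives

$$\operatorname{Var}(x^\top v\mid t)\ge\tfrac12c^2\,\mathbb E\big[\{(x-x')^\top v\}^21_E1_{E'}\big].$$

By Cauchy–Schwarz, the right side is bounded below once $A$ is large enough.

## Appendix B. Proofs of Theorems and Lemmas

### B.1 Proof of Theorem 4

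We use three lemmas, which are proved in Appendix B.5.

**Lemma 9.** *Fix a task with $n>m$ and a vector with $\|w\|_2\le2$. The number $M$ of kept groups satisfies $\mathbb EM\asymp\nu$, and $\mathbb Ee^{\mu M}\le\exp\{(e^\mu-1)\mathbb EM\}$ for every real $\mu$.*

**Lemma 10.** *Fix arrays $w,v$ with $\max_k\|w_k\|_2\le2$ and $\max_k\|v_k\|_2\le7$. If $m\ge2$, assume $\max_k\|w_k-\beta_*^{(k)}\|_2\le c_*$. With probability at least $1-e^{-u}$,*

$$\langle G(w),\,w-\beta_*+v\rangle\le-c_1\|w-\beta_*\|^2+C_1\Big(\|v\|^2+\tau^2+\frac u{J\nu}\Big).$$

**Lemma 11.** *The $\ell_1$ ball of radius $\rho$ has a subset of size at most $(2p+1)^{\lceil\rho^2/\tau^2\rceil}$ with two properties. The rounding of any point of the ball lies in the subset and is within $\ell_2$ distance $\tau$ of that point. Every point of the ball is a convex combination of points of the subset within distance $2\tau$ of it.*

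Form all arrays $b+a+d_k$ with $a$ and the $d_k$ in the subsets of Lemma 11. Let $\mathcal N$ consist of those that lie within $4\tau$ of a point of $\mathcal C$ in every task. Then $\log|\mathcal N|\le\mathcal H$, and all components have norm at most $2$.

Apply Lemma 10 to each pair $(\tilde w,w')\in\mathcal N^2$, with $v=w'-\tilde w+\beta_*-w^*$ and with $u+2\mathcal H$ in place of $u$. All these inequalities hold together with probability at least $1-e^{-u}$. Put

$$\mathcal E=\|w^*-\beta_*\|^2+\tau^2+(\mathcal H+u)/(J\nu).$$

Let $w^+$ be the successor of $w$ in (5). We have $\|w-\tilde w\|\le2\tau$, and $w^+$ is a convex combination of points $w'\in\mathcal N$ with $\|w'-w^+\|\le4\tau$. Averaging the corresponding inequalities gives

$$\langle G(\tilde w),w^+-w^*\rangle\le-\tfrac{c_1}2\|w-w^*\|^2+C\|w^+-w\|^2+C\mathcal E .$$

The optimality condition for the projection gives

$$\|w^+-w^*\|^2\le\|w-w^*\|^2-\|w^+-w\|^2+2\eta\langle G(\tilde w),w^+-w^*\rangle .$$

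Choose $\eta$ with $2\eta C\le1$ and $\eta c_1\le1/2$. Then

$$\|w^+-w^*\|^2\le(1-\eta c_1)\|w-w^*\|^2+\mathcal E .$$

The initial distance is at most $3$, so iterating proves the theorem. ∎

### B.2 Proof of Theorem 5

Choose $c_2\le1/8$ with $16C_2c_2^2\le1$. The constant $C_3\ge1/c_2$ will be taken large. Call a level *valid* if $H\ge h$ or if it is the last level. We first show that, with probability at least $1-1/p$,

$$\|\hat\beta_H-\beta_*^{(0)}\|_2\le C_4R(H)^{1/2}\quad\text{for every valid }H. \tag{A.1}$$

This is trivial when $\epsilon_H>1/4$, so fix a valid level with $\epsilon_H\le1/4$.

In the fused mode, let $w^*=\beta_*$. In the other modes, let every component of $w^*$ equal $\beta_*^{(0)}$. The distance $\|w^*-\beta_*\|$ is nonzero only in the pooled mode, where it is at most $h\le H\le c_2\epsilon_H$.

Let $\bar w^*$ be the average of the components of $w^*$. We prove by induction that $\|\bar w-\bar w^*\|_2\le\epsilon$ at the start of stage $\epsilon$. This holds for $\epsilon=1$.

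*Step 1: the constraint set contains $w^*$.* By the induction hypothesis, $\bar w=\beta_*^{(0)}+d+e$ with $\|d\|_1\le H'$ and $\|e\|_2\le\epsilon$. Let $T$ index the $s$ retained entries, and let $S$ be a set of size $s$ containing the support of $\beta_*^{(0)}$. Fix a bijection $j\mapsto j'$ from $S\setminus T$ to $T\setminus S$.

For $j\in T$, the error before rounding is at most $|d_j|+|e_j|$. For $j\in S\setminus T$, the inequality $|\bar w_j|\le|\bar w_{j'}|$ gives

$$|\beta_{*j}^{(0)}|\le|d_j|+|d_{j'}|+|e_j|+|e_{j'}| .$$

Rounding adds an error of norm at most $\epsilon/2$, supported on $T$. Hence $\beta_*^{(0)}-b=a+d'$, where $\|d'\|_1\le2H'$ and $a$ is $2s$-sparse with $\|a\|_2\le(\sqrt3+1/2)\epsilon$. In particular $\|a\|_1\le4\sqrt s\,\epsilon$. Adding the contrasts to $d'$ in the fused mode, we obtain

$$w^*\in\mathcal C(b,\epsilon,H'),\qquad\|b-\beta_*^{(0)}\|_1\le4\sqrt s\,\epsilon+2H'. \tag{A.2}$$

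*Step 2: one stage halves the error.* Two lattice points $b$ satisfying (A.2) differ by $\epsilon/\sqrt s$ times an integer vector of $\ell_1$ norm at most

$$8s+4H'\sqrt s/\epsilon\le10s+2H'^2/\epsilon^2 .$$

So the logarithm $\mathcal H_0$ of the number of possible centers is at most $(10s+2H'^2/\epsilon^2)\log(2p+1)$. Suppose that, for a sufficiently small constant $c_3$,

$$\Big\{s+J\,1_{\{H'>0\}}\big(1+H'^2/\epsilon^2\big)\Big\}\log p\le c_3J\nu\epsilon^2. \tag{A.3}$$

Then $\mathcal H+\mathcal H_0\le c_2^2J\nu\epsilon^2$.

Apply Theorem 4 to every possible center, with $u=\mathcal H_0+c_2^2J\nu\epsilon^2$. Its extra condition for $m\ge2$ holds because $6\epsilon+h+4\tau\le8\epsilon\le c_*$. Except on an event of probability $\exp(-c_2^2J\nu\epsilon^2)$, we get

$$\|\hat w-w^*\|^2\le4C_2c_2^2\epsilon^2\le\epsilon^2/4 .$$

Averaging over tasks completes the induction. After the last stage, $\|\bar w-\bar w^*\|_2\le\epsilon_H$.

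*Step 3: verification of (A.3).* In the pooled mode, $\nu\gtrsim n_SF_\alpha(n_S^\alpha\epsilon)$ at every stage. This follows from (2) when $m=\alpha$, and from $\nu\gtrsim n_S$ when $\epsilon>c_*/8$. By (3),

$$J\nu\epsilon^2\gtrsim(\epsilon/\psi)^2s\log p,$$

and $\epsilon\ge C_3\psi$ gives (A.3).

In the other two modes, $\epsilon\ge C_3\lambda_T\ge1/n$, so $\nu\gtrsim n$. In the single mode, (A.3) follows from $\epsilon^2\ge C_3^2s\lambda_T^2$. In the fused mode, we have $\epsilon^2\ge C_3^2(s\log p/N+H\lambda_T)$, $H\ge\lambda_T$ and $\log p\le n_S\lambda_T^2$. Hence each of

$$s\log p,\qquad K\log p,\qquad KH^2\log p/\epsilon^2$$

is at most $2Kn_S\epsilon^2/C_3^2$. This gives (A.3) again.

*Step 4: target correction.* In the fused mode, condition on the sources. The point $\bar w+\beta_*^{(0)}-\bar w^*$ is within $\epsilon_H\le1/4$ of $\beta_*^{(0)}$ and belongs to $\mathcal C(\bar w,0,H)$. For this run, $\nu\gtrsim n_T$ and

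$$\mathcal H\lesssim(1+H^2/\epsilon_H^2)\log p\lesssim n_T\epsilon_H^2 .$$

Theorem 4 with $u=n_T\epsilon_H^2$ gives $\|\hat\beta_H-\beta_*^{(0)}\|_2\lesssim\epsilon_H$.

*Step 5: probabilities and selection.* At the pooled level $H=2^j\psi$, a stage fails with probability at most $p^{-c(\epsilon/\psi)^2}$, where $\epsilon\ge C_32^j\psi$. There are at most $2+\log_2s$ other levels. Each of their runs fails with probability at most $p^{-c(\epsilon/\lambda_T)^2}$, where $\epsilon\ge C_3\lambda_T$. The stages are dyadic, so these probabilities sum to at most $1/p$ when $C_3$ is large. This proves (A.1).

Let $H^*$ be the smallest valid level. Either $H^*=\psi$ or $H^*\le2h$, so $R(H^*)\le4R(h)$. On the event (A.1), the level $H^*$ passes the selection rule. The selected level is therefore at most $H^*$, and

$$\|\hat\beta^{(0)}-\beta_*^{(0)}\|_2\le3C_4R(H^*)^{1/2}\le6C_4R(h)^{1/2}.\qquad∎$$

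### B.3 Proof of Theorem 7

We use two standard facts (see Raskutti et al., 2011).

- For $1\le s'\le\sqrt p$ and large $p$, there is a set $\mathcal V$ of $s'$-sparse unit vectors with mutual distances at least $1/2$ and $\log|\mathcal V|\ge cs'\log p$.
- If the laws $P_v$, $v\in\mathcal V$, satisfy $\mathrm{KL}(P_v\|Q)\le\frac14\log|\mathcal V|$ for one law $Q$, and $|\mathcal V|\ge16$, then every test has maximal error probability at least $1/2$. This is Fano's inequality.

Throughout this proof, the covariates and the errors are standard normal.

*Step 1: links that hide the parameter.* Give every task the parameter $\beta=\epsilon v$, where $v\in\mathcal V$, $s'=s$ and $\epsilon\le1$. Enlarge the target sample to size $n=n_S$, which can only help the estimator. Fix one task, and put $\Delta_i=x_i^\top\beta$ and $t_i=z_i+\Delta_i$.

Let $d_{i1}\le\dots\le d_{i\alpha}$ be the $\alpha$ smallest of the numbers $|t_l-t_i|\wedge1$, $l\ne i$. Define

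$$D_i=d_{i\alpha},\qquad P_i=d_{i1}\cdots d_{i\alpha},\qquad I_i=\{l\ne i:|t_l-t_i|<D_i\}.$$

Then $|I_i|\le\alpha-1$. Take a smooth function $\phi$ supported in $(-1,1)$ with $\phi(0)=1$, and set

$$\varphi_i(t)=\phi\Big(\frac{t-t_i}{D_i}\Big)\prod_{l\in I_i}\frac{t-t_l}{t_i-t_l}.$$

We have $\varphi_i(t_l)=1_{\{l=i\}}$. Rescaling $t$ by $D_i\le1$ shows that, for $0\le j\le\alpha$,

$$\|\varphi_i^{(j)}\|_\infty\le\frac{CD_i^{|I_i|-j}}{\prod_{l\in I_i}|t_i-t_l|}\le\frac C{P_i}.$$

Any point $t$ lies in the supports of at most $2\alpha$ of these functions. Indeed, among the centers $t_i\ge t$ whose support contains $t$, the largest has all the others in its set $I_i$. So there are at most $\alpha$ of them, and the same holds on the left.

Call $i$ *good* if $|\Delta_i|\le c_4P_i$, and define

$$g(t)=t-\sum_{i\text{ good}}\Delta_i\varphi_i(t).$$

For small $c_4$, the derivatives of the sum of orders $1,\dots,\alpha$ are bounded by $1/2$. Thus $g$ satisfies Assumption 2. Moreover, $g(t_i)=z_i$ when $i$ is good, and $g(t_i)=z_i+\Delta_i$ otherwise.

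*Step 2: few observations fail to be good.* Condition on $(z_i,x_i)$. The other indices are independent, with density at most $1/2$. So each $|t_l-t_i|\wedge1$ stochastically dominates a uniform variable on $[0,1]$.

Let $V_1\le\dots\le V_\alpha$ be $n$ times the $\alpha$ smallest of $n-1$ independent uniforms. Their joint density is at most

$$(1-v_\alpha/n)^{n-1-\alpha}\le e^{\alpha+1}e^{-v_\alpha}\le e^{\alpha+1}\prod_{l\le\alpha}e^{-v_l/\alpha}.$$

The right side is a constant times the density of independent exponential variables of mean $\alpha$, each of which dominates a uniform. Hence

$$\mathbb P(P_i\le y\mid z_i,x_i)\le CF_\alpha(n^\alpha y).$$

Let $Q$ be the law under which $y_i=z_i+\varepsilon_i$ in every task. Since $\Delta_i\sim N(0,\epsilon^2)$, inequality (2) gives

$$\mathrm{KL}(P_v\|Q)=\frac{(K+1)n}2\,\mathbb E\big[\Delta_1^2\,1\{1\text{ is not good}\}\big]\le CN\epsilon^2F_\alpha(n^\alpha\epsilon).$$

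For $\epsilon=c_5(\psi\wedge1)$, this is at most $Cc_5^2s\log p$ by (3). Fano's inequality with small $c_5$ gives the lower bound $c(\psi^2\wedge1)$.

*Step 3: the contrast term.* This step follows Li et al. (2022). Let $h>0$, and put

$$q=\min\{h^2,h\lambda_T,s\lambda_T^2,1\},\qquad s'=\lceil q/\lambda_T^2\rceil\le s,\qquad\epsilon^2=c_5q .$$

Use identity links, source parameters $0$, and the target parameter $\epsilon v$ with $v\in\mathcal V$. The contrast constraint holds because

$$\|\epsilon v\|_1^2\le s'\epsilon^2\le c_5(q+q^2/\lambda_T^2)\le2c_5h^2 .$$

The divergence from $Q$ is $n_T\epsilon^2/2\le c_5s'\log p$. Fano's inequality gives the lower bound $cq$. The larger of the two lower bounds has order $R(h)\wedge1$. ∎

### B.4 Proof of Theorem 8

We perturb the link and the design by the same random signs, a device used by Robins et al. (2009).

Fix $\ell\in(0,1]$. Independently for each task, draw a two-sided Brownian motion $W$, and set

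$$\xi(z)=\operatorname{sign}\{W(z+\ell/2)-W(z-\ell/2)\},\qquad\varphi(t)=\frac1{4\ell}\int_{t-2\ell}^{t+2\ell}\xi(z)\,dz .$$

Both fields are centered, and $\mathbb E\xi(z)\xi(z')=\frac2\pi\arcsin\{(1-|z-z'|/\ell)_+\}$. Integrating gives

$$\mathbb E\,\xi(z)\varphi(t)=c_6:=\frac12-\frac1\pi\qquad\text{whenever }|t-z|\le\ell .$$

Let $z$ be uniform on $[-A,A]$. Let $x_1\in\{\pm1\}$ have conditional mean $\xi(z)/2$, and let the other coordinates of $x$ be independent random signs. The joint density is between $1/2$ and $3/2$ times that of the design with independent signs. By Appendix A, Assumption 1 holds for every $W$ when $A$ is a large numerical constant.

Put $\epsilon=c_6\ell/2$, and compare two hypotheses with this same random design:

- Under $H_0$, every parameter is $0$ and every link is $g(t)=t$.
- Under $H_1$, every parameter is $\epsilon e_1$ and each task has the link $g(t)=t-\ell\varphi(t)$.

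Since $|\varphi'|\le1/(2\ell)$, all slopes lie in $[1/2,3/2]$. The response takes the two values $\pm2(A+2)$ and has the mean prescribed by (1). Given the Brownian motions, each task is an i.i.d. sample with a deterministic link. So both hypotheses are priors on the submodel.

Condition on the values $z_i$ of a task. Observation $i$ involves only the increments of $W$ within distance $4\ell$ of $z_i$. Call it *isolated* if no other $z_l$ is within $8\ell$. Under either prior, an isolated observation is independent of the rest, and $x_{i1}$ is a fair sign. Under $H_1$, for $a=\pm1$,

$$\begin{aligned}\mathbb E[y_i\mid z_i,x_{i1}=a]&=\mathbb E\Big[\Big(1+\frac{a\xi(z_i)}2\Big)\big\{z_i+\epsilon a-\ell\varphi(z_i+\epsilon a)\big\}\Big]\\&=z_i+\epsilon a-\frac{ac_6\ell}2=z_i .\end{aligned}$$

The response is binary, so isolated observations have exactly the same law under both priors.

For the remaining observations, reveal $W$, which can only increase the divergence. The two conditional means differ by at most $2\ell$, and the response probabilities lie in $[1/4,3/4]$. So each such observation contributes at most $C\ell^2$. A task of size $n$ has at most $Cn^2\ell$ of them in expectation.

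The total divergence is therefore at most $CNn_S\ell^3$. Take $\ell=c(Nn_S)^{-1/3}$. By Pinsker's inequality, the two mixtures are within total variation distance $1/2$. Under one of them, any estimator has error at least $\epsilon/2$ with probability at least $1/4$. ∎

### B.5 Proofs of Lemmas

**Proof of Lemma 9.** Let $N_j$ be the number of indices in bin $j$. Each bin has probability at least $q=1/(\kappa C_0n)$. With $C_0\ge2$,

$$\mathbb P(N_j>m)\ge\binom n{m+1}q^{m+1}(1-q)^n\ge c .$$

Condition on the bin labels. The groups are then independent. After rescaling a bin to $[0,1]$, the indices of its group are i.i.d. with density in $[\kappa^{-2},\kappa^2]$.

If $U$ is uniform on $[0,1]$ and $a,y\in[0,1]$, then $y\le\mathbb P(|U-a|\le y)\le2y$. So for independent uniforms,

$$F_m(y)\le\mathbb P\Big(\min_i\prod_{l\ne i}|U_i-U_l|\le y\Big)\le(m+1)F_m(2^my).$$

Take $y=B^m\tau$ and use (2). The group in bin $j$ is kept with a probability $q_j\asymp F_m(n^m\tau)$. Summing over the $C_0n$ bins gives $\mathbb EM\asymp\nu$.

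Furthermore,

$$\mathbb Ee^{\mu M}=\mathbb E\prod_j\big\{1+(e^\mu-1)q_j1_{\{N_j>m\}}\big\}.$$

The factors are nonnegative functions of the counts, and they are all nondecreasing or all nonincreasing. Multinomial counts are negatively associated, so the expectation of such a product is at most the product of the expectations (Joag-Dev and Proschan, 1983). The inequality $1+x\le e^x$ finishes the proof. ∎

**Proof of Lemma 10.** Fix a task $k$ and a kept group. Write

$$\delta=\beta_*^{(k)}-w_k,\qquad\Delta_i=x_i^\top\delta,\qquad r=\sum_i\omega_i\Delta_i,\qquad q=\sum_i\omega_ix_i^\top v_k .$$

The group contributes $(\sum_i\omega_iy_i)(q-r)$ to $J\nu\langle G(w),w-\beta_*+v\rangle$. We claim that

$$\sum_i\omega_ig_k(t_i+\Delta_i)=\gamma(r+\rho),\qquad\chi/L\le\gamma\le L,\qquad|\rho|\le L^2(\tau+e), \tag{A.4}$$

for an indicator $\chi$ and a number $e\ge0$ that depend only on the covariates.

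For $m=1$, let $\chi=1\{\max_i|\Delta_i|\le7\kappa\}$, $e=0$ and $\rho=\sum_i\omega_it_i$. Let $\gamma$ be the secant slope of $g_k$ between the two arguments, or $L$ if they coincide. Then (A.4) follows from Assumption 2.

For $m\ge2$, let $\chi=1$, $\gamma=g_k'(t_1)$ and

$$e^2=\sum_i\Delta_i^2\min(1,|\Delta_i|+1/B)^2 .$$

Since $g_k'$ is $L$-Lipschitz and takes values in $[0,L]$,

$$|g_k(t_i+\Delta_i)-g_k(t_i)-\gamma\Delta_i|\le L|\Delta_i|\min(1,|\Delta_i|+1/B).$$

The sum $\sum_ig_k(t_i)/\pi_i$ is a divided difference of order $m$, so its absolute value is at most $L$. The vector $(1/\pi_i)_i$ has norm at least $1/\tau$. Hence $|\sum_i\omega_ig_k(t_i)|\le L\tau$, and (A.4) follows.

Now $(r+\rho)(q-r)\le-\frac12r^2+\frac32(q^2+\rho^2)$. Integrate out the errors, given the covariates and the link. For $\lambda>0$, the exponential moment of $\lambda$ times the group's contribution is at most $e^{\lambda Z}$, where

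$$Z=-\frac{\chi r^2}{2L}+3L^5(q^2+\tau^2+e^2)+\lambda\sigma^2(q^2+r^2).$$

The link does not appear in $Z$, so its dependence on the covariates plays no further role.

Condition on all the indices $t_i$ of the task. The groups and weights are then fixed, and the $x_i$ are independent. Assumption 1 gives $\mathbb Er^2\ge\|\delta\|_2^2/\kappa$. For $m=1$, since $\|\delta\|_2\le3$, it also gives

$$\mathbb Er^4\le8\kappa^2\|\delta\|_2^4,\qquad\mathbb P(\chi=0)\le4e^{-49\kappa/9}.$$

By Cauchy–Schwarz, $\mathbb E\chi r^2\ge\|\delta\|_2^2/(2\kappa)$ for either order.

For $m\ge2$, we have $\mathbb Ee^2\le C(c_*^2+C_0^{-2})\|\delta\|_2^2$, with $C$ depending only on $\kappa$ and $\alpha$. Fix $c_*$ small and the integer $C_0$ large, so that $3L^5\mathbb Ee^2\le\|\delta\|_2^2/(8L\kappa)$.

For $\lambda\le1$, the variable $Z$ has sub-exponential norm at most $CS$, where $S=\|\delta\|_2^2+\|v_k\|_2^2+\tau^2\le59$. For small $\lambda$, this implies $\mathbb Ee^{\lambda Z}\le\exp(\lambda\mathbb EZ+C\lambda^2S^2)$ (Vershynin, 2018, Proposition 2.7.1). Since $S^2\le59S$, a sufficiently small constant $\lambda$ gives

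$$\mathbb Ee^{\lambda Z}\le e^{\mu_k},\qquad\mu_k=-c\lambda\|\delta\|_2^2+C\lambda(\|v_k\|_2^2+\tau^2),\qquad|\mu_k|\le1 .$$

The groups are disjoint, so the exponential moment for the whole task is at most $\mathbb Ee^{\mu_kM}$. By Lemma 9, this is at most $\exp(\nu_k\mu_k)$ for some $\nu_k\asymp\nu$. Multiplying over the independent tasks yields

$$\mathbb E\exp\big\{\lambda J\nu\langle G(w),w-\beta_*+v\rangle\big\}\le\exp\big\{J\nu\big(-c\|w-\beta_*\|^2+C\|v\|^2+C\tau^2\big)\big\}.$$

Markov's inequality completes the proof. ∎

**Proof of Lemma 11.** The case $\rho=0$ is trivial. Otherwise put $r=\lceil\rho^2/\tau^2\rceil$ and $q=\rho/r$, and take the points of $q\mathbb Z^p$ in the ball. There are at most $(2p+1)^r$ of them.

Let $\tilde a$ be the rounding of $a$, and write $\|\tilde a\|_1=jq$. The remainder satisfies $\|a-\tilde a\|_\infty\le q$ and $\|a-\tilde a\|_1\le(r-j)q$. It is therefore a convex combination of vectors with at most $r-j$ nonzero entries, each equal to $\pm q$.

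Each such vector has $\ell_2$ norm at most $q\sqrt r\le\tau$, and adding it to $\tilde a$ gives a lattice point in the ball. Both claims follow. ∎
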